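# On the Existence of a Stable Resolution Limit for Spike Deconvolution with Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Beurling-LASSO estimator is *support stable* when, at small noise, it returns one spike per point source and no other. Ferreira Da Costa and Chi gave a separation, depending only on the point spread function (PSF), that guarantees this for two close sources on the line. We determine the separation needed for any number $S$ of sources, in any dimension, and for any real band-limited PSF with a Riemann integrable power spectrum. Up to constants, support stability holds if and only if the sum of $S$ separated sidelobes of the auto-correlation of the PSF is small. Consequently, a stable resolution limit independent of $S$ exists exactly when the auto-correlation is integrable. For the ideal low-pass filter on a disc, the limit grows as $S^{1/6}$. We also treat $L$ snapshots with random amplitudes. For every PSF with a non-integrable auto-correlation, the limit remains bounded if and only if $L$ is at least of order $\log S$.

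## 1 Introduction

Spike deconvolution asks for the locations and amplitudes of point sources that have been blurred by a band-limited PSF. In microscopy, astronomy and radar, the number of sources is often itself the quantity of interest. An estimator should therefore neither split sources nor invent them.

Ferreira Da Costa and Chi [5] showed that the separation at which total variation (TV) regularization meets this requirement depends on the shape of the PSF. They treat two close sources in one dimension, possibly accompanied by a fixed number of others whose distances, in Rayleigh lengths, tend to infinity. Higher dimensions and multiple snapshots are left open there.

In a crowded scene, every source feels the sidelobes of all the others, and it is not clear that any fixed separation suffices. This paper identifies the PSFs for which one does, and finds how the separation must grow for the others.

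### 1.1 Observation model

Fix a dimension $d\ge1$ and a number of snapshots $L\geq 1$. The unknown measure is
$$
\mu_\star=\sum_{j=1}^S c_j\delta_{t_j},\qquad t_j\in\mathbb R^d,\quad c_j\in\mathbb C^L\setminus\{0\}.
$$
Its *signs* are the unit vectors $u_j=c_j/|c_j|$. A set of points is *$\gamma$-separated* if distinct points are at Euclidean distance at least $\gamma$, and a measure is $\gamma$-separated if its support is. The data are
$$
z=\Phi\mu_\star+w,\qquad \Phi\mu=g*\mu,\qquad w\in L^2(\mathbb R^d;\mathbb C^L).
$$
Throughout, the PSF $g$ and its Fourier transform $G$ satisfy two conditions.

- **(H1)** $g$ is real and $\|g\|_2=1$.
- **(H2)** $W=|G|^2$ has compact support and is Riemann integrable, that is, bounded and continuous almost everywhere.

The auto-correlation of the PSF is
$$
\kappa(t)=\int g(s)g(s+t)\,ds=\int W(\xi)e^{2\pi i\xi\cdot t}\,d\xi .
$$
This model is the large-$N$ limit of the model of [5], in which $N$ Fourier samples are taken. Our separation $\gamma$ corresponds to $\Delta=\gamma/N$ there. Proposition 10 returns to finite $N$.

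### 1.2 Reconstruction by total variation regularization

The Beurling-LASSO estimator [3, 4] solves
$$
\min_\mu\ \tfrac12\|z-\Phi\mu\|_2^2+\lambda\|\mu\|_{\rm TV} \tag{1}
$$
over finite $\mathbb C^L$-valued measures. The total variation is taken with respect to the Euclidean norm of $\mathbb C^L$. For $L>1$ this is the multi-snapshot atomic norm of [11].

### 1.3 The stable resolution limit

We use the notion of stability established in the main theorem of [5].

**Definition 1 (Support stability).** The measure $\mu_\star$ is *support stable* if there is $\alpha>0$ with the following property. For all sufficiently small $w\ne0$, problem (1) with $\lambda=\|w\|_2/\alpha$ has a unique solution, this solution has exactly $S$ atoms, and their locations and amplitudes are within $O(\|w\|_2)$ of those of $\mu_\star$.

The *stable resolution limit* $\gamma^\star(S)$ is the infimum of the $\gamma$ for which every $\gamma$-separated measure with at most $S$ sources is support stable. Our bounds on it are uniform in $L$.

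### 1.4 Overview of the main result

The quantity that decides stability is the *sidelobe sum*
$$
\Lambda_n(\gamma)=\sup\Big\{\sum_{j=1}^k|\kappa(t_j)|\ :\ k\le n,\ \text{ the points } 0,t_1,\dots,t_k\text{ are pairwise at distance}\ge\gamma\Big\}.
$$

**Theorem 2 (Main result, informal statement).** *The limit $\gamma^\star(S)$ is the separation at which $\Lambda_S(\gamma)$ is of order one. It is bounded in $S$ if and only if $\kappa\in L^1(\mathbb R^d)$.*

Table 1 lists some consequences. For two sources, the thresholds of [5] favor the ideal low-pass filter (1.132) over the triangular one (1.449). For many sources the order is reversed, since only the triangular filter has a finite limit. In the plane, the Airy intensity pattern of incoherent imaging has a finite limit. The amplitude pattern of coherent imaging through the same aperture does not.

| Point spread function | $\gamma^\star(S)$ | Random amplitudes, $m=\lceil(\log S)/L\rceil$ |
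|---|---|---|
| Any $g\in L^1$, e.g. triangular low-pass or Airy intensity | $1$ | $1$ |
| Ideal low-pass, truncated Gaussian, prolate ($d=1$) | $\log S$ | $\log(m+1)$ |
| Ideal low-pass on a disc or a ball ($d=2,3$) | $S^{1/6}$ | $m^{1/6}$ |
| $W\propto(1-\lvert\xi\rvert^2)_+^\nu$, $\ 0\le\nu<\frac{d-1}2$ | $S^{\frac2{d+1+2\nu}-\frac1d}$ | $m^{\frac2{d+1+2\nu}-\frac1d}$ |
| The same, $\nu=\frac{d-1}2$ | $(\log S)^{1/d}$ | $(\log (m+1))^{1/d}$ |
| The same, $\nu>\frac{d-1}2$ | $1$ | $1$ |

*Table 1. Exact order of growth of the stable resolution limit. An entry 1 means that it is bounded. The last column is established in Section 5.*

### 1.5 Connections to related works

Without noise, TV minimization recovers arbitrarily many sources at a fixed separation [2, 1]. Those proofs are free to choose a dual certificate built from a rapidly decaying kernel. Duval and Peyré [4] showed that support stability is governed by the certificate of minimal norm, whose kernel is forced to be $\kappa$. Golbabaee and Poon [7] gave a vector-valued version of their criterion.

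Besides [5], two sufficient conditions are close to ours. Poon, Keriven and Peyré [15] treat general kernels whose sidelobes beyond the separation are $O(1/S)$, which leads to a separation growing with $S$. Li and Tang [10] obtain a fixed separation in one dimension after weighting the data so that $\kappa$ is the Jackson kernel. Neither work shows that growth with $S$ is ever unavoidable.

The sidelobe sum is Tropp's cumulative coherence [16], restricted to separated supports. A related quantity is used for nonconvex least squares in [12]. The sufficient half of our theorem follows the familiar diagonal dominance argument of these works and of [2].

The main contribution is the converse. Coherence conditions are usually regarded as cruder than the exact recovery criterion [17]. The converse also cannot come from ill-conditioning. Band-limited majorants give conditioning bounds that do not depend on $S$ [13, 8, 6], and we use that idea in Lemma 5. Our unstable configurations have Gram matrices arbitrarily close to the identity. We know of no earlier necessary condition of this kind for a general PSF.

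### 1.6 Organization of the paper

Section 2 collects the prerequisites. Section 3 states the main theorem and Section 4 proves it. Section 5 treats random snapshots, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Prerequisites

### 2.1 Mathematical notations

Unless stated otherwise, constants depend only on $g$, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$. We write $\varepsilon(\gamma)$ for a function, depending only on $g$, that tends to $0$ as $\gamma\to\infty$. We regard $\mathbb C^L$ as $\mathbb R^{2L}$ with its real inner product $\langle\cdot,\cdot\rangle$.

The function $\kappa$ is real, even and analytic, with $\kappa(0)=1$ and $|\kappa|<1$ elsewhere. It lies in $L^2$ and vanishes at infinity, and so do all its derivatives. The matrix $H=-\nabla^2\kappa(0)$ is positive definite. Put $D=H^{-1/2}\nabla$, let $D_0$ be the identity, and define the *jet*
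$$
Jf=(f,D_1f,\dots,D_df).
$$
Jets of $\mathbb C^L$-valued functions lie in $\mathcal J=(\mathbb C^L)^{1+d}$. For $a\in\mathbb R^{1+d}$ and $y\in\mathcal J$, write $a\cdot y=\sum_k a_ky_k$. For a unit vector $u$, put
$$
\tilde u=(u,0,\dots,0),\qquad \Pi_uy=\big(y_0,\langle u,y_1\rangle u,\dots,\langle u,y_d\rangle u\big).
$$
Then $\Pi_u$ is an orthogonal projection and $\|\Pi_u-\Pi_v\|\le2|u-v|$.

Let $g_t=g(\cdot-t)$ and $A_ty=\sum_{k=0}^dy_kD_kg_t$, where derivatives act on $t$. With $(\Phi^*p)(x)=\int g_xp$, we have
$$
A_t^*A_t=I,\qquad A_t^*p=J(\Phi^*p)(t),\qquad (\Phi^*A_ty)(x)=J\kappa(t-x)\cdot y .
$$
In particular $|J\kappa|\le1$.

Fix a closed ball containing the support of $W$. Let $\mathcal B$ be the set of real functions with $|f|\le1$ and spectrum in that ball. By Bernstein's inequality, $\mathcal B$ is compact for locally uniform convergence, and this convergence carries over to derivatives. There is also a constant $M\ge\max(1,\|H^{-1/2}\|)$, independent of $L$, such that $|JQ|\le M$ whenever $Q=\Phi^*p$ and $\|Q\|_\infty\le1$.

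### 2.2 Stability of the Beurling-LASSO estimator

The *pre-certificate* of $\mu_\star$ is $Q_V=\Phi^*p_V$, where $p_V$ has the least norm among all $p$ for which $Q=\Phi^*p$ satisfies
$$
\Pi_{u_j}JQ(t_j)=\tilde u_j,\qquad j=1,\dots,S. \tag{2}
$$
These constraints say that $Q(t_j)=u_j$ and $\nabla|Q|^2(t_j)=0$. This is what optimality imposes for complex or vector amplitudes, as in [7]. For real amplitudes, $Q_V$ is the vanishing derivative pre-certificate of [4, 5].

The functions $D_kg_{t_j}$ are linearly independent, because a nonzero exponential polynomial cannot vanish on a set of positive measure. Hence $p_V=\sum_jA_{t_j}b_j$ and $Q_V(x)=\sum_jJ\kappa(t_j-x)\cdot b_j$, where $b$ is the unique solution of
$$
b_j=\tilde u_j-\Pi_{u_j}(Eb)_j,\qquad (Eb)_j=\sum_{k\ne j}A_{t_j}^*A_{t_k}b_k. \tag{3}
$$

**Definition 3.** $Q_V$ is *non-degenerate* if $|Q_V|<1$ outside $\{t_1,\dots,t_S\}$ and $\nabla^2|Q_V|^2(t_j)$ is negative definite for every $j$.

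The following criterion is due in essence to [4]. Appendix A proves it in the present setting.

**Proposition 4.** *If $Q_V$ is non-degenerate, then $\mu_\star$ is support stable. If $\|Q_V\|_\infty>1$, then it is not.*

### 2.3 Separated sets

The next two lemmas are proved in Appendix B. Here $\|E\|$ is the operator norm on $\ell^2$, and $h=\max_{|\beta|\le2}|\partial^\beta J\kappa|$.

**Lemma 5 (Near orthogonality).** *Every finite $\gamma$-separated set satisfies $\|E\|\le\varepsilon(\gamma)$.*

**Lemma 6 (Sidelobe sums).**

1. *Let $T$ be $\gamma$-separated with at most $n$ points, all at distance at least $\gamma/2$ from $x$. Then $\sum_{t\in T}h(t-x)\lesssim\Lambda_n(\gamma)+\varepsilon(\gamma)$.*
2. *If $\kappa\in L^1$, then $\sup_n\Lambda_n(\gamma)\to0$ as $\gamma\to\infty$. Otherwise $\sup_n\Lambda_n(\gamma)=\infty$ for every $\gamma$.*
3. *In all cases $\sum_{n\ge1}\Lambda_n(\gamma)^2/n^2\to0$ as $\gamma\to\infty$.*

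## 3 Main Result

**Theorem 7 (Stable resolution limit for many sources).** *Let $g$ satisfy (H1) and (H2). There are constants $c,C,\gamma_0>0$, depending only on $g$, such that the following hold for all $\gamma\ge\gamma_0$ and all $S,L\ge1$.*

*(a) If $\Lambda_S(\gamma)\le c$, then every $\gamma$-separated measure with at most $S$ sources is support stable.*

*(b) If $\Lambda_S(\gamma)\ge C$, then some $\gamma$-separated measure with at most $S$ sources has $\|Q_V\|_\infty>1$ and is not support stable. Its amplitudes can be taken in $\{\pm\mathbf e\}$, for any given unit vector $\mathbf e$.*

No decay rate, monotonicity or asymptotic form of $\kappa$ is assumed. Combining the theorem with Lemma 6(2) gives the characterization announced above.

**Corollary 8.** *$\sup_S\gamma^\star(S)<\infty$ if and only if $\kappa\in L^1(\mathbb R^d)$.*

**Corollary 9.** *Let $d/2<a\le d$. Suppose that $|\kappa(t)|\lesssim(1+|t|)^{-a}$, and that the reverse inequality holds at some point of every ball of a fixed radius $r$. Then, as $S\to\infty$,*
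$$
\gamma^\star(S)\asymp\Big(\sum_{j=1}^Sj^{-a/d}\Big)^{1/a}\asymp\begin{cases}S^{1/a-1/d},&a<d,\\(\log S)^{1/d},&a=d.\end{cases}
$$

*Proof.* Let $\gamma\ge\max(r,1)$. In a $\gamma$-separated set containing $0$, the $j$-th nearest nonzero point has norm $\gtrsim\gamma j^{1/d}$. Conversely, take the $n$ nonzero points of $3\gamma\mathbb Z^d$ nearest to the origin, and move each by at most $r$ to a point where the reverse inequality holds. Together these give
$$
\Lambda_n(\gamma)\asymp\gamma^{-a}\sum_{j\le n}j^{-a/d}. \tag{4}
$$
Now apply Theorem 7. ∎

The middle column of Table 1 follows from three observations.

- If $g\in L^1$, then $\kappa\in L^1$.
- If $d=1$ and $W$ is smooth on its support $[-B/2,B/2]$ with $W(B/2)\ne0$, then $\kappa(t)=W(B/2)\sin(\pi Bt)/(\pi t)+O(t^{-2})$. Thus $a=1$.
- If $W\propto(1-|\xi|^2)_+^\nu$, then $\kappa(t)$ is a multiple of $|t|^{-d/2-\nu}$ times the Bessel function of order $d/2+\nu$ at $2\pi|t|$. Thus $a=(d+1)/2+\nu$, and the transition occurs at Bochner's critical index $(d-1)/2$.

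Finally, consider the sampled model of [5]. Suppose that $G$ is supported in $[-\frac12,\frac12]^d$. For odd $N$, let $\Phi_N$ map a measure on the torus $\mathbb R^d/N\mathbb Z^d$ to the samples $N^{-d/2}G(k/N)\hat\mu(k/N)$, $k\in\mathbb Z^d$.

**Proposition 10.** *With $\Phi_N$ in place of $\Phi$, Theorem 7(a) holds for all $N\ge N_0(g,S)$, and the measure in Theorem 7(b) is unstable for all large $N$.*

The proof is in Appendix D.

## 4 Proof of Theorem 7

Part (a) is proved in Section 4.1. The difficulty in part (b) is that a large sidelobe sum need not make $Q_V$ large. Each source adjusts its coefficient to cancel the field created by the others, and these adjustments could screen the sidelobes. The argument has three steps.

1. If $\kappa\notin L^1$, a band-limited field that comes within a fixed $\delta$ of modulus one is pushed above one by inserting a single source (Section 4.2).
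2. Sources can be placed where $\nabla\kappa$ is negligible compared with $\kappa$, at the cost of a constant factor in the sidelobe sum (Section 4.3).
3. We insert these sources in dyadic blocks, starting from the weakest sidelobes. As long as the field stays below $1-\delta$ at the new locations, each source adds a fixed fraction of its sidelobe to the value at the origin. In this order of insertion, Lemma 5 controls all the adjustments (Sections 4.4 and 4.5).

We always take $\gamma_0$ so large that $\varepsilon(\gamma)\le1/2$ for $\gamma\ge\gamma_0$.

### 4.1 Small sidelobe sums imply stability

Let $\operatorname{cl}$ be the nearest-point projection onto the unit ball of $\mathcal J$. Consider the clipped version of (3),
$$
b_j=\tilde u_j-\Pi_{u_j}\operatorname{cl}\big((Eb)_j\big). \tag{5}
$$
By Lemma 5, the right side is a contraction in $\ell^2$. So (5) has a unique solution, and $|b_j|\le2$. Let $\mathcal V_j$ be the Voronoi cell of $t_j$, and put
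$$
R_j(x)=\sum_{k\ne j}J\kappa(t_k-x)\cdot b_k .
$$

**Lemma 11.** *There is $\eta>0$ such that, for large $\gamma$, $Q_V$ is non-degenerate whenever*
$$
|\partial^\beta R_j|\le\eta\ \text{ on }\mathcal V_j\qquad\text{for all }j\text{ and all }|\beta|\le2. \tag{6}
$$

*Proof.* We have $(Eb)_j=JR_j(t_j)=O(\eta)$. For small $\eta$ the clipping is therefore inactive, $b$ solves (3), and $|b_j-\tilde u_j|=O(\eta)$. Hence, on $\mathcal V_j$, the difference $Q_V-u_j\kappa(\cdot-t_j)$ and its first two derivatives are $O(\eta)$.

Choose $r>0$ such that the Hessian of $\kappa^2$ is negative definite on $\{|t|\le r\}$, and let $\gamma\ge2r$. For small $\eta$, the Hessian of $|Q_V|^2$ is uniformly negative definite on $\{|x-t_j|\le r\}$. By (2), $|Q_V|^2$ has value $1$ and gradient $0$ at the center of this ball. On the rest of $\mathcal V_j$ we have $|Q_V|\le\sup_{|t|\ge r}|\kappa(t)|+O(\eta)<1$. ∎

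If $x\in\mathcal V_j$, all sources other than $t_j$ are at distance at least $\gamma/2$ from $x$. Lemma 6(1) then gives $|\partial^\beta R_j(x)|\lesssim\Lambda_S(\gamma)+\varepsilon(\gamma)$. So (6) holds when $c$ is small and $\gamma_0$ is large, and Proposition 4 proves part (a).

If $\kappa\in L^1$, Lemma 6(2) makes the hypothesis of part (b) void for large $\gamma_0$. For the rest of this section we assume that $\kappa\notin L^1$.

### 4.2 Fields that nearly saturate

Suppose that a source of sign $\pm1$ is inserted at $x$ into a real field $f$, and that nothing else reacts. The value of the field at $y$ becomes
$$
f(y)-J\kappa(x-y)\cdot Jf(x)\pm\kappa(x-y).
$$
For the worse of the two signs, its modulus is
$$
\Theta_{x,y}(f)=|f(y)-J\kappa(x-y)\cdot Jf(x)|+|\kappa(x-y)| .
$$

**Lemma 12 (Rigidity).** *If $\kappa\notin L^1$, there are $\delta\in(0,1)$ and a finite set $X\subset\mathbb R^d$ with the following property. Every $f\in\mathcal B$ with $f(0)\ge1-\delta$ satisfies $\Theta_{x,y}(f)\ge1+\delta$ for some $x,y\in X$.*

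Some hypothesis on $\kappa$ is needed: if $\kappa\ge0$ and $f\equiv1$, then $\Theta_{x,y}(f)=1$ for all $x,y$. The proof, in Appendix C, shows that any such exceptional field can be made periodic, and that a periodic one forces $\kappa\in L^1$.

### 4.3 Choice of the source locations

Call a point $t$ *$\theta$-critical* if $\kappa(t)\ne0$ and $|\nabla\kappa(t)|\le\theta|\kappa(t)|$.

**Lemma 13.** *Suppose that $e^{-\theta\gamma}\le9^{-d}/2$. For every $n$ there is a $2\gamma$-separated set of at most $n$ points $t_j$, all $\theta$-critical, with*
$$
\sum_j|\kappa(t_j)|\ge\tfrac12\,9^{-d}\Lambda_n(\gamma)-2 .
$$

*Proof.* A ball of radius $4\gamma$ contains at most $9^d$ points of a $\gamma$-separated set. Discard the points within distance $4\gamma$ of the origin, and color the others greedily so that each of $9^d$ color classes is $4\gamma$-separated. This gives $\Lambda_n(\gamma)\le9^d(\Lambda_n(4\gamma)+1)$. Hence there is a $4\gamma$-separated set $\{0,s_1,\dots,s_k\}$, with $k\le n$, such that
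$$
\sum_j|\kappa(s_j)|\ge9^{-d}\Lambda_n(\gamma)-2 .
$$

Let $t_j$ maximize $|\kappa(t)|e^{-\theta|t-s_j|}$ over $|t-s_j|\le\gamma$. The maximum is positive because $\kappa$ is analytic. The set $\{0,t_1,\dots,t_k\}$ is $2\gamma$-separated, and $|\kappa(t_j)|\ge|\kappa(s_j)|$.

An interior maximizer is $\theta$-critical. A boundary maximizer satisfies $|\kappa(s_j)|\le e^{-\theta\gamma}|\kappa(t_j)|$, so the boundary indices contribute at most $e^{-\theta\gamma}\Lambda_n(\gamma)$ to $\sum_j|\kappa(s_j)|$. Keep the interior maximizers. ∎

### 4.4 Insertion of sources

**Lemma 14.** *Let $T'\subset T$ be finite $\gamma$-separated sets carrying signs $u_j$. Let $Q'$ and $Q$ be their pre-certificates, with $Q'=0$ if $T'$ is empty. For $t_j\in T$ put $r_j=\tilde u_j-\Pi_{u_j}JQ'(t_j)$, which vanishes on $T'$. Then, for every $x$,*
$$
\Big|Q(x)-Q'(x)-\sum_jJ\kappa(t_j-x)\cdot r_j\Big|\le2\varepsilon(\gamma)\,\|r\|_2\Big(\sum_{t_j\in T}|J\kappa(t_j-x)|^2\Big)^{1/2}.
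$$
*The last sum is at most $2$.*

*Proof.* Let $b$ be the difference of the two coefficient vectors, that of $T'$ being extended by zeros. By (2), $b_j+\Pi_{u_j}(Eb)_j=r_j$. Lemma 5 gives $\|b\|_2\le2\|r\|_2$, and then $\|b-r\|_2\le2\varepsilon(\gamma)\|r\|_2$. Since $Q(x)-Q'(x)=\sum_jJ\kappa(t_j-x)\cdot b_j$, the estimate follows from the Cauchy–Schwarz inequality.

For a unit vector $\mathbf e$, the last sum equals $\sum_j|A_{t_j}^*(g_x\mathbf e)|^2$, which is at most $\|I+E\|\le2$. ∎

### 4.5 Large sidelobe sums imply instability

We prove a form of part (b) that tolerates perturbations of the signs, since Section 5 needs it. Put $\theta=\delta/(8M^2)$.

**Proposition 15.** *There are constants $C_1$ and $\gamma_0$ such that the following holds whenever $\gamma\ge\gamma_0$ and $\Lambda_n(\gamma)\ge C_1$. There exist points $t_1,\dots,t_k$ with $k\le n$, numbers $\sigma_j\in\{\pm1\}$, and a family $\mathcal T$ of at most $(1+|X|)n$ sets. Each set in $\mathcal T$ is $\gamma$-separated, has at most $n$ points, and consists of some of the $t_j$ and at most one extra point.*

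*Let $\mathbf e$ be a unit vector, and give each $t_j$ a sign $u_j$ with $|u_j-\sigma_j\mathbf e|\le\theta$. Then there are a set in $\mathcal T$ and a unit vector $v_0$ such that this set has $\|Q_V\|_\infty>1$ whenever its extra point, if any, has a sign within $\theta$ of $v_0$. If $u_j=\sigma_j\mathbf e$ for all $j$, one can take $v_0=\pm\mathbf e$.*

*Proof.* Take $\gamma_0$ so large that, for $\gamma\ge\gamma_0$, Lemma 13 applies, $X$ lies in the ball of radius $\gamma$ about the origin, and $\varepsilon=\varepsilon(\gamma)$ satisfies $64M\varepsilon\le\delta/4$.

Let $t_1,\dots,t_k$ be the points of Lemma 13. Put $\kappa_j=|\kappa(t_j)|$ and $\sigma_j=\operatorname{sgn}\kappa(t_j)$. Order the points so that $\kappa_1\ge\kappa_2\ge\cdots$, and set $\kappa_j=0$ for $j>k$. For large $C_1$,
$$
\sum_j\kappa_j>4/\delta. \tag{7}
$$
For $i\ge0$ define the blocks and tails
$$
I_i=\{j\le k:2^i\le j<2^{i+1}\},\qquad T_i=\{t_j:2^i\le j\le k\}.
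$$
The family $\mathcal T$ consists of the nonempty tails $T_i$ and of the sets $T_{i+1}\cup\{t_j+x\}$ with $j\in I_i$ and $x\in X$. These sets are $\gamma$-separated, because the $t_j$ are $2\gamma$-separated.

Let $Q_i$ be the pre-certificate of $T_i$. If $\|Q_i\|_\infty>1$ for some $i$, we are done. Assume from now on that $\|Q_i\|_\infty\le1$ for all $i$.

*Step 1: some tail nearly saturates.* We claim that
$$
|Q_{i+1}(t_j)|>1-\delta\qquad\text{for some }i\text{ and some }j\in I_i. \tag{8}
$$
Suppose not, and apply Lemma 14 to $T_{i+1}\subset T_i$ at the origin. For $j\in I_i$ we have $|r_j|\le2M$, and the derivative components of $r_j$ have norm at most $M$. Since $|D\kappa(t_j)|\le M\theta\kappa_j$,
$$
\begin{aligned}
\langle\mathbf e,J\kappa(t_j)\cdot r_j\rangle&\ge\kappa_j\,\langle\sigma_j\mathbf e,\,u_j-Q_{i+1}(t_j)\rangle-M^2\theta\kappa_j\\
&\ge(\delta-\theta-M^2\theta)\kappa_j\ \ge\ \tfrac\delta2\kappa_j .
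\end{aligned}
$$
Moreover $\|r\|_2\le2M\,2^{i/2}$, and $|J\kappa(t_j)|\le2\kappa_j$ for every $j$. Therefore
$$
\langle\mathbf e,Q_i(0)-Q_{i+1}(0)\rangle\ge\frac\delta2\sum_{j\in I_i}\kappa_j-8M\varepsilon\,2^{i/2}\Big(\sum_{j\ge2^i}\kappa_j^2\Big)^{1/2}. \tag{9}
$$

The error term involves only the sidelobes in the current block and weaker ones. We can therefore sum it with the classical Stechkin-type estimate for nonincreasing sequences:
$$
\sum_{i\ge0}2^{i/2}\Big(\sum_{j\ge2^i}\kappa_j^2\Big)^{1/2}\le\sum_{i\ge0}2^{i/2}\sum_{l\ge i}2^{l/2}\kappa_{2^l}\le4\sum_{l\ge0}2^l\kappa_{2^l}\le8\sum_j\kappa_j .
$$
Summing (9) over $i$ gives
$$
1\ge\langle\mathbf e,Q_0(0)\rangle\ge\Big(\frac\delta2-64M\varepsilon\Big)\sum_j\kappa_j\ge\frac\delta4\sum_j\kappa_j .
$$
This contradicts (7) and proves (8).

*Step 2: one more source breaks the bound.* Take $i$ and $j$ as in (8), and put
$$
\mathbf e'=\frac{Q_{i+1}(t_j)}{|Q_{i+1}(t_j)|},\qquad f=\langle\mathbf e',Q_{i+1}(t_j+\cdot)\rangle .
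$$
Then $f\in\mathcal B$ and $f(0)>1-\delta$. Lemma 12 provides $x,y\in X$ and $\sigma\in\{\pm1\}$ such that
$$
|f(y)-J\kappa(x-y)\cdot Jf(x)+\sigma\kappa(x-y)|\ge1+\delta. \tag{10}
$$

Let $v_0=\sigma\mathbf e'$. Add to $T_{i+1}$ a source at $t_j+x$ whose sign $v$ satisfies $|v-v_0|\le\theta$, and let $Q$ be the resulting pre-certificate. The only nonzero residual in Lemma 14 is
$$
r(v)=\tilde v-\Pi_vJQ_{i+1}(t_j+x).
$$
It satisfies $|r(v)|\le2M$ and $|r(v)-r(v_0)|\le3M\theta$. The expression inside the modulus in (10) equals $f(y)+\langle\mathbf e',J\kappa(x-y)\cdot r(v_0)\rangle$. Lemma 14 at the point $t_j+y$ now yields
$$
|Q(t_j+y)|\ge1+\delta-3M\theta-6M\varepsilon>1 .
$$

Finally, if $u_j=\sigma_j\mathbf e$ for all $j$, uniqueness in (3) shows that each $Q_i$ takes values in $\mathbb R\mathbf e$. In that case $v_0=\pm\mathbf e$. ∎

Apply Proposition 15 with $n=S$, $u_j=\sigma_j\mathbf e$ and $v=v_0$, and then Proposition 4. This proves part (b) and completes the proof of Theorem 7. ∎

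## 5 Extension to Multiple Random Snapshots

Theorem 7 is uniform in $L$, so snapshots do not change the worst-case criterion. They do help when the sources fluctuate independently.

Let $S\ge2$, and suppose that the signs $u_j$ are independent and uniform on the unit sphere of $\mathbb C^L$. This covers independent circular Gaussian amplitudes with arbitrary source powers. For $L=1$ it is the model of random phases. Put
$$
m=\Big\lceil\frac{\log S}L\Big\rceil,\qquad \widetilde\Lambda_m(\gamma)=\Big(m\sum_{n\ge m}\frac{\Lambda_n(\gamma)^2}{n^2}\Big)^{1/2}\ \ge\ \Lambda_m(\gamma).
$$

**Theorem 16 (Random snapshots).** *Let $g$ satisfy (H1) and (H2). There are constants $c,C,\gamma_0>0$, depending only on $g$, such that the following hold for all $\gamma\ge\gamma_0$, $S\ge2$ and $L\ge1$.*

*(a) If $\widetilde\Lambda_m(\gamma)\le c$, then for every $\gamma$-separated set of $S$ locations, $\mu_\star$ is support stable with probability at least $1-S^{-2}$.*

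*(b) If $\Lambda_m(\gamma)\ge C$, then for some $\gamma$-separated set of $S$ locations, $\mu_\star$ fails to be support stable with probability at least $1-S^{-2}$.*

The proof is in Appendix E. Let $\gamma^\star_{\rm rand}(S,L)$ be the infimum of the $\gamma$ for which every $\gamma$-separated set of $S$ locations is support stable with probability at least $1/2$.

**Corollary 17.** *If $\kappa\notin L^1$, then $\gamma^\star_{\rm rand}(S,L)$ is bounded over a family of pairs $(S,L)$ if and only if $(\log S)/L$ is bounded over that family. Under the hypothesis of Corollary 9,*
$$
1+\gamma^\star_{\rm rand}(S,L)\asymp\Big(\sum_{j=1}^mj^{-a/d}\Big)^{1/a}\qquad\text{uniformly in }S\text{ and }L .
$$

*Proof.* The first assertion follows from Theorem 16 and parts (2) and (3) of Lemma 6. For the second, (4) gives $\Lambda_n(\gamma)\lesssim(n/m)^s\Lambda_m(\gamma)$ for $n\ge m$, with some $s<1/2$. Hence $\widetilde\Lambda_m(\gamma)\asymp\Lambda_m(\gamma)$, and the two parts of Theorem 16 match. ∎

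For these PSFs, $S$ random sources observed through $L$ snapshots need the same order of separation as $\lceil(\log S)/L\rceil$ adversarial ones. With one snapshot, random phases slow the growth of the limit but do not stop it. For the disc, it becomes $(\log S)^{1/6}$.

## 6 Conclusions

Support stability of the Beurling-LASSO estimator for many sources is decided by the sidelobe sum of the auto-correlation, in every dimension. A limit independent of the number of sources exists exactly when the auto-correlation is integrable. When it is not, a number of random snapshots logarithmic in the number of sources is necessary and sufficient to restore one.

These results concern the small-noise regime, and they determine orders of growth rather than sharp constants. The constants in the lower bounds are not explicit, because Lemma 12 rests on compactness. An effective version of that lemma would turn the lower bounds in Table 1 into numerical ones.

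## Appendix A. Proof of Proposition 4

In this appendix constants may depend on $\mu_\star$. Let $\zeta$ collect the amplitudes and locations of a measure $\mu_\zeta$ with $S$ atoms, and let $\zeta_\star$ correspond to $\mu_\star$. Near $\zeta_\star$, the map $\Psi(\zeta)=\Phi\mu_\zeta$ is a smooth immersion. Its tangent space is
$$
\Big\{\sum_jA_{t_j}b_j:\ b_j\in\operatorname{ran}\Pi_{u_j}\Big\}.
$$
Let $P_\zeta$ be the orthogonal projection onto this space. A vector $p$ satisfies (2) at $\zeta$ if and only if $P_\zeta p=p_V(\zeta)$, and $p_V(\zeta)$ is continuous in $\zeta$. By Taylor's formula,
$$
(I-P_\zeta)\big(\Psi(\zeta')-\Psi(\zeta)\big)=O(|\zeta'-\zeta|^2). \tag{11}
$$
Recall also that $\mu$ solves (1) if and only if $Q=\Phi^*(z-\Phi\mu)/\lambda$ satisfies $\|Q\|_\infty\le1$ and $\int\langle Q,d\mu\rangle=\|\mu\|_{\rm TV}$.

Suppose that $Q_V$ is non-degenerate. At $\lambda=0$ and $w=0$, the function $\frac12\|z-\Psi(\zeta)\|_2^2+\lambda\sum_j|c_j|$ has a critical point at $\zeta_\star$ with invertible Hessian. The implicit function theorem gives a critical point $\zeta=\zeta_\star+O(\lambda+\|w\|_2)$. Criticality means that $p=(z-\Psi(\zeta))/\lambda$ satisfies (2) at $\zeta$.

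If $\|w\|_2=\alpha\lambda$, then (11) gives $\|p-p_V\|_2\le\alpha+o(1)$ as $w\to0$. For small $\alpha$ and $w$, the function $Q=\Phi^*p$ is therefore uniformly close to $Q_V$, together with two derivatives. Also, $|Q|^2$ has value $1$ and gradient $0$ at the atoms of $\mu_\zeta$. Since $Q_V$ is non-degenerate and vanishes at infinity, $|Q|<1$ away from these atoms. So $\mu_\zeta$ solves (1).

All solutions have the same image under $\Phi$, hence the same $Q$, and so they are supported on these atoms. Linear independence gives uniqueness.

Conversely, suppose that $\mu_\star$ is support stable, and take $w=s\,\Phi\mu_\star$ with $s\downarrow0$. Then $z=\Psi(\zeta')$ for some $\zeta'=\zeta_\star+O(s)$, we have $\lambda\asymp s$, and the solution is $\mu_\zeta$ with $\zeta=\zeta_\star+O(s)$. By optimality, $p=(z-\Psi(\zeta))/\lambda$ satisfies $\|\Phi^*p\|_\infty\le1$ and (2) at $\zeta$. By (11), $(I-P_\zeta)p=O(s)$. Hence $p\to p_V$, and $\|Q_V\|_\infty\le1$. ∎

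## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Let $F$ be real, Riemann integrable and compactly supported, and let $\epsilon>0$. We first show that $F$ has an integrable majorant $F^+$ with compactly supported Fourier transform and $\int(F^+-F)\le\epsilon$.

Choose $F_1\in C_c^\infty$ with $F_1\ge F$ and $\int(F_1-F)\le\epsilon/2$. Given $s>0$, density in the Schwartz space provides a real $F_2$ with $\hat F_2\in C_c^\infty$ and $|F_1-F_2|\le s(1+|\xi|)^{-d-1}$. Convolve $(1+|\xi|)^{-d-1}$ with a nonzero, nonnegative, band-limited Schwartz function, and multiply by a constant. This gives an integrable band-limited function $\psi\ge(1+|\xi|)^{-d-1}$. For small $s$, the function $F^+=F_2+s\psi$ has the required properties. A minorant $F^-$ is obtained in the same way.

Let $P(\xi)=\sum_jb_je^{-2\pi i\xi\cdot t_j}$, with scalars $b_j$. Once $\gamma$ exceeds the radii of the supports of $\widehat{F^\pm}$, we have $\int F^\pm|P|^2=\|b\|_2^2\int F^\pm$. Hence
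$$
\Big|\int F|P|^2-\|b\|_2^2\int F\Big|\le\epsilon\|b\|_2^2 .
$$
The associated Hermitian form therefore has norm at most $\epsilon$.

Put $\omega_0=1$ and $\omega_k(\xi)=-2\pi i(H^{-1/2}\xi)_k$. By Plancherel's theorem, $\|\sum_jA_{t_j}b_j\|_2^2$ is a sum, over the $L$ coordinates and over $0\le k,l\le d$, of sesquilinear forms of this kind with $F=W\omega_k\overline{\omega_l}$. Each such $F$ is real or purely imaginary, and its integral is $1$ if $k=l$ and $0$ otherwise. So $|\langle b,Eb\rangle|\le(d+1)\epsilon\|b\|_2^2$ for large $\gamma$. Since $E$ is self-adjoint, the lemma follows. ∎

**Proof of Lemma 6.** Fix a Schwartz function $\varphi$ with $\hat\varphi=1$ on the support of $W$, so that $\partial^\beta\kappa=\kappa*\partial^\beta\varphi$.

(1) For any $y$, the points of $T$ at distance at least $\gamma$ from $x+y$ contribute at most $\Lambda_n(\gamma)$ to $\sum_{t\in T}|\kappa(t-x-y)|$. There are at most $3^d$ other points. Each contributes at most $1$, and at most $\sup_{|s|\ge\gamma/4}|\kappa(s)|$ if $|y|\le\gamma/4$. Integrate against $|\partial^\beta\varphi(y)|$ for $|\beta|\le3$.

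(2) and (3). For $k\in\mathbb Z^d$, let $a_k$ be the maximum of $|\kappa|$ on $k+[0,1]^d$. Put $\varphi^\sharp(y)=\sup_{|s|\le\sqrt d}|\varphi(y+s)|$. Then $a_k\le|\kappa|*\varphi^\sharp$ on that cube. Young's inequality gives $\|a\|_p\lesssim\|\kappa\|_p$ for $p=1,2$. Also $\|\kappa\|_1\le\|a\|_1$.

Let $a^\gamma$ be the restriction of $a$ to $|k|\ge\gamma-\sqrt d$. For $\gamma>\sqrt d$, each cube contains at most one point of a $\gamma$-separated set. So $\Lambda_n(\gamma)$ is at most the sum of the $n$ largest terms of $a^\gamma$. Using Hardy's inequality for the second bound, we get
$$
\sup_n\Lambda_n(\gamma)\le\|a^\gamma\|_1,\qquad\sum_n\frac{\Lambda_n(\gamma)^2}{n^2}\le4\|a^\gamma\|_2^2 .
$$
This proves (3) and the first half of (2).

If $\kappa\notin L^1$, fix an integer $q\ge\gamma+1$. The series $\sum_ka_k$ diverges along some residue class modulo $q\mathbb Z^d$. The maximizers of $|\kappa|$ in the corresponding cubes are $\gamma$-separated, and only finitely many of them lie within distance $\gamma$ of the origin. Hence $\Lambda_n(\gamma)\to\infty$. ∎

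## Appendix C. Proof of Lemma 12

Let
$$
\mathcal F=\{f\in\mathcal B:\ \Theta_{x,y}(f)\le1\text{ for all }x,y\in\mathbb R^d\}.
$$
This set is compact and convex, and it is invariant under translations and under $f\mapsto-f$.

It suffices to show that no $f\in\mathcal F$ has $f(0)=1$. Indeed, the open sets $\{\Theta_{x,y}>1+1/k\}$ then cover the compact set $\{f\in\mathcal B:f(0)=1\}$. Take a finite subcover. Its complement in $\mathcal B$ is compact, so $f(0)$ is bounded away from $1$ there. This yields $X$ and $\delta$.

Suppose, for a contradiction, that some $f\in\mathcal F$ has $f(0)=1$. For every such $f$, the inequality $\Theta_{x,0}(f)\le1$ gives
$$
|\kappa(x)|\le J\kappa(x)\cdot Jf(x)\qquad\text{for all }x. \tag{12}
$$
If $f\in\mathcal F$ and $|f(y)|=1$, apply (12) to $f(y)f(y+\cdot)$ and divide by $|\kappa|$. Since $|f|\le1$, we obtain
$$
f(y+p)=f(y)\operatorname{sgn}\kappa(p)+O(\epsilon)\qquad\text{for every }\epsilon\text{-critical point }p. \tag{13}
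$$

**Step 1: a maximal symmetry group.** For a subgroup $\Gamma\subset\mathbb R^d$ and a homomorphism $\chi:\Gamma\to\{\pm1\}$, put
$$
\mathcal F(\Gamma,\chi)=\{f\in\mathcal F:\ f(0)=1,\ \ f(\cdot+z)=\chi(z)f\text{ for all }z\in\Gamma\}.
$$
These sets are compact and convex, and the one for the trivial group is nonempty. By compactness and Zorn's lemma, there is a pair $(\Gamma,\chi)$ that is maximal under extension among those with $\mathcal F(\Gamma,\chi)\ne\emptyset$. By maximality,
$$
\Gamma=\{z:\ f(\cdot+z)=\pm f\}\qquad\text{for every }f\in\mathcal F(\Gamma,\chi). \tag{14}
$$
In particular $\Gamma$ is closed. Let $U$ be the largest linear subspace in $\Gamma$, and let $P$ be the orthogonal projection onto $U^\perp$. The group $\Gamma\cap U^\perp$ is discrete. Since $U$ is divisible, $\chi=1$ on $U$.

**Step 2: nearly critical points produce symmetries.** Let $p_n$ and $q_n$ be $\epsilon_n$-critical, with $\epsilon_n\to0$ and $P(q_n-p_n)\to z$. We claim that $z\in\Gamma$.

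Pass to a subsequence on which $s=\operatorname{sgn}\kappa(p_n)$ and $s'=\operatorname{sgn}\kappa(q_n)$ are constant, and put $\sigma=ss'$. We construct functions $f_K\in\mathcal F(\Gamma,\chi)$ with
$$
f_K(kz)=\sigma^k\qquad\text{for }0\le k\le K .
$$
Any element of $\mathcal F(\Gamma,\chi)$ serves as $f_0$. Given $f_K$, let $f_{K+1}$ be a subsequential limit of $s\,f_K(\cdot+p_n)$. By (13), $f_{K+1}(kz)=\sigma^k$ for $0\le k\le K$. In particular $f_{K+1}(0)=1$, so $f_{K+1}\in\mathcal F(\Gamma,\chi)$. Since $f_K$ is Lipschitz and invariant under $U$, (13) also gives
$$
f_{K+1}\big((K+1)z\big)=\lim_n s\,f_K(Kz+q_n)=s\,\sigma^Ks'=\sigma^{K+1}.
$$

Now average, as in the proof of the Markov–Kakutani theorem:
$$
\bar f_K=\frac1K\sum_{k=0}^{K-1}\sigma^kf_K(\cdot+kz).
$$
By convexity $\bar f_K\in\mathcal F(\Gamma,\chi)$, and $\|\bar f_K(\cdot+z)-\sigma\bar f_K\|_\infty\le2/K$. Any limit point $f$ of the $\bar f_K$ satisfies $f(\cdot+z)=\sigma f$. By (14), $z\in\Gamma$, as claimed.

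Taking $p_n=0$ and $q_n$ constant shows that every $0$-critical point lies in $\Gamma$.

**Step 3: $\Gamma$ spans $\mathbb R^d$.** Suppose that a unit vector $\mathbf n$ is orthogonal to $\Gamma$. Choose $r>0$ such that no $z\in\Gamma\cap U^\perp$ has $0<|z|\le2r$. By Step 2 and compactness, there is $\epsilon>0$ such that
$$
\text{no two }3\epsilon\text{-critical points }p,q\text{ satisfy }\ r/2\le|P(q-p)|\le2r. \tag{15}
$$

We locate nearly critical points by penalized maximization, in the manner of Ekeland's principle. All the maxima below exist and are positive, because $\kappa$ is nonzero and vanishes at infinity. Fix $x$, and let $p$ maximize $|\kappa(y)|e^{-\epsilon|P(y-x)|}$ over $y\in\mathbb R^d$. Then
$$
|\kappa(y)|\le|\kappa(p)|\,e^{\epsilon|P(y-p)|}\qquad\text{for all }y,
$$
so $p$ is $\epsilon$-critical. Let $q$ maximize $|\kappa|$ on the cylinder $\{y:|P(y-p)|\le r\}$.

Suppose that $|P(q-p)|=r$. Let $q'$ maximize $|\kappa(y)|e^{-3\epsilon|P(y-q)|}$ over $\mathbb R^d$, and put $\rho=|P(q'-q)|$. Then $q'$ is $3\epsilon$-critical, and
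$$
|\kappa(p)|e^{3\epsilon\rho}\le|\kappa(q)|e^{3\epsilon\rho}\le|\kappa(q')|\le|\kappa(p)|e^{\epsilon(r+\rho)} .
$$
So $\rho\le r/2$ and $r/2\le|P(q'-p)|\le3r/2$, contrary to (15).

Thus $q$ is interior to the cylinder. It is therefore $0$-critical and lies in $\Gamma$, whence $|\mathbf n\cdot p|\le r$. The definition of $p$ now gives
$$
|\kappa(x)|\le|\kappa(p)|e^{-\epsilon|P(p-x)|}\le e^{\epsilon r}e^{-\epsilon|\mathbf n\cdot x|}.
$$
Since $x$ was arbitrary, the band-limited function $s\mapsto\kappa(s\mathbf n)$ decays exponentially. Its Fourier transform is then analytic and compactly supported, hence zero. This contradicts $\kappa(0)=1$.

**Step 4: integrability.** Take $f\in\mathcal F(\Gamma,\chi)$. By Step 3, $\Gamma$ contains a basis of $\mathbb R^d$, and $f$ is periodic under twice that basis. Being band-limited, $f$ is a trigonometric polynomial.

Multiply (12) by $e^{-\pi|x|^2/R^2}$ and integrate. The right side becomes a fixed finite linear combination of integrals
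$$
\int D_k\kappa(x)\,e^{-2\pi i\xi\cdot x}e^{-\pi|x|^2/R^2}\,dx,\qquad 0\le k\le d .
$$
Each is the value at $\xi$ of the convolution of $\widehat{D_k\kappa}$ with a Gaussian of unit mass. By (H2), $\widehat{D_k\kappa}$ is bounded, so these integrals are bounded uniformly in $R$. Letting $R\to\infty$ gives $\kappa\in L^1$, which is the desired contradiction. ∎

## Appendix D. Proof of Proposition 10

Proposition 4 holds on the torus for large $N$, with the same proof. The auto-correlation is now
$$
\kappa_N(t)=N^{-d}\sum_kW(k/N)e^{2\pi ik\cdot t/N}.
$$
Put $F=(2\pi i\xi)^\beta W$, and let $F_N$ equal $F(k/N)$ on the cube of side $1/N$ centered at $k/N$. By (H2), $F_N\to F$ in $L^1$. Hence
$$
\int F_N(\xi)e^{2\pi i\xi\cdot t}\,d\xi=\partial^\beta\kappa_N(t)\prod_{i=1}^d\frac{\sin(\pi t_i/N)}{\pi t_i/N}
$$
converges uniformly to $\partial^\beta\kappa(t)$. The product is at least $(2/\pi)^d$ on $[-N/2,N/2]^d$ and tends to $1$ locally uniformly. Since $\partial^\beta\kappa$ vanishes at infinity, $\partial^\beta(\kappa_N-\kappa)\to0$ uniformly on that cube.

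Given at most $S$ points on the torus, choose a fundamental cube whose boundary is at distance at least $N/(2S)$ from all of them. Then $\partial^\beta(\kappa_N-\kappa)(t_j-x)\to0$, uniformly in the configuration and in $x$ in this cube. Indeed, if $t_j-x\notin[-N/2,N/2]^d$, then both this vector and its reduction modulo $N\mathbb Z^d$ have norm at least $N/(2S)$, and both terms tend to zero.

For fixed $S$, the Gram matrices of the two models therefore differ by $o(1)$, and they are uniformly invertible by Lemma 5. So the two pre-certificates, with two derivatives, differ by $o(1)$ on the cube, uniformly in the configuration.

The margins in the proof of Lemma 11 are uniform, and the sampled pre-certificate satisfies (2) exactly. Hence it is non-degenerate in case (a) for all $N\ge N_0(g,S)$. In case (b), the strict inequality $\|Q_V\|_\infty>1$ persists for large $N$. ∎

## Appendix E. Proof of Theorem 16

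We use concentration on a product of spheres. Let $u_1,\dots,u_S$ be independent and uniform on the unit sphere of $\mathbb R^{2L}$. If $F$ is real and $\ell$-Lipschitz for the Euclidean norm, then
$$
\mathbb P\big(F(u)\ge\mathbb EF+s\big)\le\exp\Big(-\frac{(2L-1)s^2}{2\ell^2}\Big). \tag{16}
$$
This follows from the logarithmic Sobolev inequality on the sphere [14], by tensorization and Herbst's argument [9, Chapter 5].

**Part (a).** Let $b(u)$ be the solution of the clipped system (5). Since $\Pi_{-u}=\Pi_u$ and $\operatorname{cl}$ is odd, $b(-u)=-b(u)$. Moreover
$$
\|b(u)-b(u')\|_2\le3\|u-u'\|_2+\tfrac12\|b(u)-b(u')\|_2,
$$
so $b$ is $6$-Lipschitz. We verify (6) with high probability. Put $\tau=\widetilde\Lambda_m(\gamma)+\varepsilon(\gamma)$.

Fix $j$, $\beta$ and $x\in\mathcal V_j$, and write
$$
\partial^\beta R_j(x)=\sum_{k\ne j}a_k\cdot b_k(u),\qquad|a_k|\le h(t_k-x).
$$
By Lemma 6(1), the $n$ largest of the $|a_k|$ have sum $\lesssim\Lambda_n(\gamma)+\varepsilon(\gamma)$. So the $n$-th largest is $\lesssim(\Lambda_n(\gamma)+\varepsilon(\gamma))/n$.

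Since $|b_k|\le2$, the $m$ terms with the largest $|a_k|$ contribute $O(\tau)$ for every $u$. The sum of the other terms is an odd function of $u$, so it has mean zero. Its Lipschitz constant is
$$
\lesssim\Big(\sum_{n>m}\frac{(\Lambda_n(\gamma)+\varepsilon(\gamma))^2}{n^2}\Big)^{1/2}\le\frac\tau{\sqrt m}.
$$
Apply (16) in the directions of a $\frac12$-net of the unit sphere with at most $5^{2L}$ elements. For any prescribed $K$, and for $\tau$ small enough in terms of $K$ and $g$, we obtain
$$
\mathbb P\big(|\partial^\beta R_j(x)|>\eta/2\big)\le e^{-KLm}\le S^{-K}. \tag{17}
$$

Outside $\Omega=\bigcup_k\{x:h(t_k-x)\ge\eta/(2S)\}$, condition (6) holds for every $u$. The function $h$ is Lipschitz, and $\partial^\beta R_j$ is $O(S)$-Lipschitz in $x$. Choose a maximal $(c'/S)$-separated subset of $\mathcal V_j\cap\Omega$, where $c'$ is a small constant. The bound $\eta/2$ on this subset implies (6) on $\mathcal V_j$.

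The balls of radius $c'/(2S)$ around the chosen points are disjoint and lie in $\bigcup_k\{x:h(t_k-x)\ge\eta/(4S)\}$. This set has volume $O(S^3)$, because $h\in L^2$. So there are $O(S^{d+4})$ triples $(j,\beta,x)$ to consider.

For large $K$, a union bound in (17) shows that (6) holds with probability at least $1-S^{-2}$. Lemma 11 and Proposition 4 prove part (a).

**Part (b).** By Lemma 6(2), we may assume that $\kappa\notin L^1$. Suppose first that $\Lambda_n(\gamma)\ge C_1$, and take the family $\mathcal T$ of Proposition 15.

The unit sphere is covered by $(3/\theta)^{2L}$ caps of radius $\theta$, so each such cap has probability at least $q=(\theta/3)^{2L}$. Draw the signs of the $t_j$ and one extra sign independently. With probability at least $q^{n+1}$, some member of $\mathcal T$ has $\|Q_V\|_\infty>1$. Hence one fixed set $T^\circ\in\mathcal T$ has this property with probability at least
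$$
\frac{q^{n+1}}{(1+|X|)n}\ge e^{-C_2Ln},
$$
where $C_2\ge1$ depends only on $g$.

Now choose $n=\lfloor(\log S)/(2C_2L)\rfloor$. Since $m\ge\Lambda_m(\gamma)\ge C$, taking $C$ large makes both $m$ and $S$ large and ensures that $n\ge m/(8C_2)$. Splitting a set of $m$ points into groups of at most $n$ gives $\Lambda_m(\gamma)\le9C_2\Lambda_n(\gamma)$. So $\Lambda_n(\gamma)\ge C_1$ for large $C$. The set $T^\circ$ then has $\|Q_V\|_\infty>1$ with probability at least $S^{-1/2}$.

Take $\lfloor S/n\rfloor$ translates of $T^\circ$, add isolated points to reach $S$ points, and let the distances between these pieces tend to infinity. For fixed signs, the system (3) decouples in the limit, because $\kappa$ and its derivatives vanish at infinity. Around each translate, the pre-certificate therefore converges pointwise to that of the translate alone. By Fatou's lemma and independence,
$$
\liminf\ \mathbb P\big(\|Q_V\|_\infty>1\big)\ge1-\big(1-S^{-1/2}\big)^{\lfloor S/n\rfloor}>1-S^{-2}.
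$$
The last inequality holds because $n\le\log S$ and $S$ is large. A sufficiently spread-out arrangement, together with Proposition 4, proves part (b). ∎
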